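\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\kl}{\mathrm{kl}}

\begin{document}

\title{\bf An asymptotically uniformly best ranking in the Bradley-Terry model when the strong connection condition fails}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
When each of many objects takes part in only a few paired comparisons, the maximum likelihood estimate in the Bradley-Terry model does not exist, and one must choose a perturbation or a prior in order to rank. We show that one choice is asymptotically best for all merits at once. Let the objects be assigned by lot to the places of a connected design of bounded degree. If the number of objects with three or more opponents tends to infinity, a nonparametric Bayes ranking asymptotically attains the Kendall risk of an oracle that knows all the merits but not the assignment. The convergence is uniform over all merit vectors, with no bound on their ratios. When no pair meets twice, the condition is necessary for any method to have this property. The main tool is a transport inequality for the posterior distribution, whose constant depends on neither the design nor the number of objects. It also shows that Bayesian ranking is robust to a misspecified or estimated prior in the models with ties and home-field advantage.
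\end{abstract}

\section{Introduction}

For balanced paired comparisons, the ranking problem has a definitive solution. Under the Bradley-Terry model, ranking by the number of wins is best, whatever the merits, among all methods that ignore the labels of the objects [B\"uhlmann and Huber (1963); Huber (1963)]. This paper gives an asymptotic counterpart for sparse nonbalanced designs.

Consider $t$ objects with merits $u_1,\ldots,u_t$. In the model of Bradley and Terry (1952), comparisons are independent and $i$ beats $j$ with probability
\[
\frac{u_i}{u_i+u_j}=\sigma(\beta_i-\beta_j),\qquad \beta_i=\log u_i,\quad \sigma(z)=\frac1{1+e^{-z}}.
\]
By Ford (1957), a unique normalized maximum likelihood estimate (MLE) exists exactly under the following condition.

\medskip
\noindent Condition A. The directed graph with an arc from the winner to the loser of each comparison is strongly connected.
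\medskip

The theory of consistent estimation and optimal ranking is largely concerned with a growing number of comparisons per object [see, e.g., Simons and Yao (1999); Chen, Gao and Zhang (2022); Han, Luo and Xu (2026); Yang and Ma (2026)]. When this number stays bounded, some objects are undefeated and Condition A fails. The remedies include penalties [Mease (2003)], fictitious wins [Conner and Grant (2000); Glickman (2026)] and Gamma priors [Caron and Doucet (2012)]. Yan (2014) added $\varepsilon$ wins to both members of each compared pair, in search of a ranking that does not depend on the tuning constant. He also observed that the Bayesian ranking can change with the prior, and asked how robust it is. Behind both points is the question of whether one way to rank is right for all merits.

This is a compound decision problem in the sense of Robbins (1951), with the permutation invariant oracle studied by Greenshtein and Ritov (2009). Here, however, each observation involves two parameters. The closest work is that of Diel, Le Corff and Lerasle (2020) and Le Corff, Lerasle and Vernet (2018). Motivated by empirical Bayes, they estimated the distribution of random merits from the first rounds of a round robin, by maximum likelihood and by Dirichlet process mixtures. Their bounds concern a likelihood-based risk for that distribution and require outcome probabilities bounded away from zero. Gu and Koenker (2022) studied empirical Bayes rankings numerically, and Cantwell and Moore (2022) approximated posterior ranks by belief propagation. These papers do not bound the regret of a ranking. Such a bound does not follow from consistency alone: the posterior is an interacting system of $t$ variables, and in general a small change of the prior can move such a system to a different phase.

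In Section 2, we give a necessary and sufficient condition for an asymptotically uniformly best ranking to exist, and construct one. In Section 3, we state the stability of the posterior on which this rests, for a class of generalized Bradley-Terry models. Section 4 makes a comparison with the perturbation method, and Section 5 contains some discussion. The proofs are in the appendices.

\section{Uniformly best ranking}

A design has $t$ places and prescribes $n_{ij}$ comparisons between places $i$ and $j$. We consider a sequence of designs, with $t\to\infty$, under two conditions.

\medskip
\noindent Condition B. The graph joining $i$ and $j$ when $n_{ij}>0$ is connected.

\smallskip
\noindent Condition D. There is a constant $D$ such that $\sum_j n_{ij}\le D$ for all $i$.
\medskip

Number the objects so that $\beta_1\le\cdots\le\beta_t$. These are arbitrary unknown real numbers. The objects are assigned to the places by lot: object $r_i$ occupies place $i$, where $r$ is a uniformly random permutation. Thus $r$ is the true ranking of the places. We observe only the list $A$ of outcomes.

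Under Condition D, the probability of Condition A tends to zero uniformly in $\beta$. Indeed, at least $t/(D^2+1)$ places have disjoint closed neighborhoods. Each is undefeated with probability at least $2^{-D}/(D+1)$, and these events have covariances $O(1/t)$.

Let $d(r,r')$ be Kendall's distance, the fraction of pairs that $r$ and $r'$ order differently. The regret of a possibly randomized ranking method $\hat r=\hat r(A)$ is
\[
\mathrm{Reg}(\hat r,\beta)=E_\beta\, d(\hat r(A),r)-\min_{s}E_\beta\, d(s(A),r).
\]
The minimum is over all methods, so it is the risk of an oracle that knows $\beta$. We call $\hat r$ \emph{asymptotically uniformly best} if $\sup_\beta \mathrm{Reg}(\hat r,\beta)\to0$. In the limit, such a method is as good as every perturbation and every prior, even one tuned with knowledge of the merits.

For a distribution $\mu$ on the real line with quantile function $q_\mu$, put
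\[
K_\mu(x,y)=\sigma(q_\mu(x)-q_\mu(y)),\qquad 0<x,y<1.
\]
Let $P_\mu$ be the law of $(\xi,A)$ under which $\xi_1,\ldots,\xi_t$ are independent and uniform on $(0,1)$, and place $i$ has log-merit $q_\mu(\xi_i)$. Fix any prior $\Pi$ for $\mu$ such that
\begin{equation}\label{support}
\Pi\{\mu:\|q_\mu-q_\nu\|_1\le\delta\}>0\quad\text{for all $\delta>0$ and all finitely supported $\nu$.}
\end{equation}
The stick-breaking representation shows that \eqref{support} holds for a Dirichlet process whose base measure has full support and a finite mean.

For very thin designs we also need a penalty. Let $\alpha=(a,b,c)$ with integers $a,b\ge0$ and $c\in\{0,1\}$. An \emph{$\alpha$-fork} consists of three paths of comparisons, of lengths $a,b,c$, that start from a common center and have no other place in common. It is \emph{outward} if each of its comparisons is won by the place nearer the center. Under $P_\mu$ this has probability $m_\alpha(K_\mu)$, where
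\[
m_\alpha(K)=\int_0^1 (K^a1)(K^b1)(K^c1)\,dx,\qquad (Kf)(x)=\int_0^1K(x,y)f(y)\,dy.
\]
Fix in advance a largest family of $\alpha$-forks with no places in common. Let $N_\alpha$ be its size and $\hat m_\alpha$ the fraction that are outward, with $\hat m_\alpha=0$ if $N_\alpha=0$. For $\lambda\in\{0,1\}$, define a posterior for $(\mu,\xi)$ proportional to
\begin{equation}\label{post}
e^{-\lambda t\rho(\mu,A)}\,\Pi(d\mu)\,P_\mu(d\xi,A),\qquad
\rho(\mu,A)=\sum_\alpha 2^{-a-b}|m_\alpha(K_\mu)-\hat m_\alpha|.
\end{equation}
Let $r'$ be the rank vector of $\xi$, and let $\hat r_\lambda$ minimize the posterior expectation of $d(\cdot,r')$. It exists for every $A$, and $\hat r_0$ is the ordinary nonparametric Bayes ranking.

\begin{theorem}\label{main}
Assume Conditions B and D. Let $\kappa_t$ be the number of places with at least three distinct opponents.\\
(a) If $\kappa_t\to\infty$, then $\hat r_1$ is asymptotically uniformly best.\\
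(b) If $\liminf \kappa_t/t>0$, then so is $\hat r_0$.\\
(c) If all $n_{ij}\le1$ and $\kappa_t$ does not tend to infinity, then no method is asymptotically uniformly best.
\end{theorem}

\begin{remark}\rm
In (a) and (b) we recover the oracle's whole posterior. The proof couples $r$ with a draw $r'$ from our posterior so that $\sup_\beta E_\beta d(r,r')\to0$. Hence the same posterior gives asymptotically uniformly best decisions for every loss that is Lipschitz in $d$, such as the normalized Spearman distances. Also, credible intervals of level $p$ for the ranks, widened by $\delta t$ for any fixed $\delta>0$, have average coverage at least $p-o(1)$ uniformly in $\beta$. This follows from $\sum_i|r_i-r_i'|\le t^2d(r,r')$.
\end{remark}

Theorem \ref{main} rests on Theorem \ref{transport} of the next section and on three lemmas, which are proved in Appendix B. Since the merits may drift infinitely far apart, we work in the closure $\mathcal K$ of the set of kernels $K_\mu$ under pointwise convergence. Write $\kl(p,p')$ for the Kullback-Leibler divergence between two Bernoulli laws, and put $I(K,K')=\iint\kl(K(x,y),K'(x,y))\,dx\,dy$.

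\begin{lemma}\label{approx}
The set $\mathcal K$ is compact in $L^1$ and in $L^2$. For $K\in\mathcal K$, $\delta>0$ and all large $k$, there is a distribution $\nu$ with mass $1/k$ at each of $k$ points, not necessarily distinct, such that $I(K,K_\nu)\le\delta$.
\end{lemma}

\begin{lemma}\label{ident}
If $K,K'\in\mathcal K$ and $m_\alpha(K)=m_\alpha(K')$ for all $\alpha$, then $K=K'$ almost everywhere.
\end{lemma}

\begin{lemma}\label{forks}
Under Conditions B and D, $N_\alpha\ge c_\alpha\kappa_t-1$, where $c_\alpha>0$ depends only on $\alpha$ and $D$.
\end{lemma}

\section{Bayesian ranking in generalized models}

In this section a comparison may have any finite set of outcomes. We assume only that the probability of each outcome is a positive log-concave function of the difference $z$ of the two log-merits. The functions may vary from one comparison to another.

This covers all the models considered by Yan (2014). A home-field advantage $\gamma$ shifts $z$ by $\pm\log\gamma$. The Rao-Kupper probabilities are $\sigma(z-\log\theta)$, $\sigma(-z-\log\theta)$ and $\theta^2-1$ times their product. In the Davidson and David models, each log-probability is an affine function minus the logarithm of a sum of exponentials of affine functions. The Thurstone model is covered as well.

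Define $P_\nu$ as before, using the model at hand. For two laws on $[0,1]^t$, let $W$ be the smallest value of $E\,t^{-1}\sum_i|\xi_i-\xi_i'|$ over their couplings.

\begin{theorem}\label{transport}
For every design, every distribution $\nu$ and every law $R$ of $(\xi,A)$,
\[
E_R\,W\big(R(\cdot\mid A),\,P_\nu(\cdot\mid A)\big)\le\Big\{\frac{2\,\KL(R\|P_\nu)}{3t}\Big\}^{1/2}.
\]
\end{theorem}

The prior $\nu$ may be discrete or multimodal, and $R$ need not belong to the model. Note the division by $t$: the two laws may be almost mutually singular and still give nearly the same posterior ranks. Call the minimizer of the posterior expected Kendall distance under $P_\nu$ the \emph{Bayes ranking for $\nu$}.

\begin{theorem}\label{robust}
(a) Let the log-merits be independent with distribution $\mu$, and let $\nu$ have no atoms. For every design, the risk of the Bayes ranking for $\nu$ exceeds the Bayes risk by at most
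\[
25\,\KL(\mu\|\nu)^{1/2}+16\,t^{-1/2}.
\]
(b) Take any of the models named above, with its extra parameters $\omega$ in a compact subset $\Omega$ of the interior of their range. Assume Condition D, and let $\beta\in[-M,M]^t$ have empirical distribution $\mu_\beta$. Let $\hat\mu$, supported on $[-M,M]$, and $\hat\omega\in\Omega$ be any estimates computed from $A$, and put
\[
\eta=E\big\{\inf_{c\in\mathbb R}\|q_{\hat\mu}-q_{\mu_\beta}-c\|_1+|\hat\omega-\omega|\big\}.
\]
Relative to the oracle that knows $(\beta,\omega)$, the Bayes ranking for $(\hat\mu,\hat\omega)$ has regret at most
$C\{\eta^{1/2}+(\log t/t)^{1/4}\}$, where $C$ depends only on the model, $D$, $M$ and $\Omega$.
\end{theorem}

Part (a) applies to the Gamma priors of Caron and Doucet (2012). It answers Yan's question on robustness for the ranking that minimizes posterior loss, though not for the ranking by the posterior mode. Part (b) says that any consistent estimate of the prior gives an asymptotically optimal ranking, without splitting the data.

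\section{Comparison with the perturbation method}

\textit{Example.} Let the design be a tree with all $n_{ij}\le1$ that satisfies Condition D and $\kappa_t\to\infty$. Let half of the objects have merit $1$ and half have merit $3$.

On a tree, the penalized likelihood of Yan (2014) is maximized edge by edge, and the fitted ratio of a winner's merit to the loser's is $(1+\varepsilon)/\varepsilon$. So the ranking does not depend on $\varepsilon$. It orders $i$ and $j$ by the sum of the results, coded $\pm1$, along the path between them. Given $r$, these signs are independent with probabilities in $[1/4,3/4]$. For all but $o(t^2)$ pairs the length of the path tends to infinity, and the sum then lies in $[-4,4]$ with vanishing probability. Exchanging $r_i$ and $r_j$ affects only the two end signs. Hence the risk tends to $1/2$, the risk of random guessing.

Now fix one comparison for each place, and put the places that win theirs above those that lose, breaking ties at random. The indicator of winning and the indicator of merit $3$ have limiting covariance $1/16$, so this method has limiting risk $1/2-1/16$. By Theorem \ref{main}, the risk of $\hat r_1$ is at most $7/16+o(1)$. Thus a ranking can be independent of the tuning constant and still be far from optimal.

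\section{Discussion}

By Theorem \ref{main}(b), on a connected design of bounded degree in which every object meets at least three opponents, all Dirichlet process priors satisfying \eqref{support} are asymptotically optimal at every merit vector. The only randomness required of the design is the initial lot. Some such symmetry is unavoidable, since an oracle that also knew the assignment would make no errors.

Three questions remain. The proof of Theorem \ref{main} uses compactness and gives no rate. We make no claim about the time needed to compute $\hat r_\lambda$. Finally, with ties and home-field advantage, Theorem \ref{robust}(b) reduces optimal ranking to consistent estimation of $(\mu_\beta,\theta,\gamma)$, but we have not characterized the designs on which this is possible.

\section*{Appendix A}

We repeatedly use the entropy inequality
\begin{equation}\label{dv}
E_RX\le \KL(R\|P)+\log E_Pe^X.
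\end{equation}
A subscript $A$ or $\xi$ on a law denotes its marginal. We also use the FKG inequality [Karlin and Rinott (1980)]: if a density on a product of intervals satisfies $f(x\vee y)f(x\wedge y)\ge f(x)f(y)$, then bounded increasing functions have nonnegative covariance. Comparing a Lipschitz function with the sum of the coordinates through this inequality is an idea of Newman (1980). Passing from exponential moments to transport is due to Bobkov and G\"otze (1999).

\begin{proof}[Proof of Theorem \ref{transport}]
Fix $A$ and write $\langle\cdot\rangle$ for expectation under $P_\nu(\cdot\mid A)$. Up to a constant, the logarithm of this posterior density is a sum of concave functions of the differences $q_\nu(\xi_i)-q_\nu(\xi_j)$. Since $q_\nu$ is nondecreasing, the FKG inequality applies.

Put $S=\sum_i(\xi_i-1/2)$ and $\Lambda_A(s)=\log\langle e^{sS}\rangle$. Let $F$ satisfy $|F(\xi)-F(\xi')|\le\sum_i|\xi_i-\xi_i'|$ and $\langle F\rangle=0$. The functions $U=S-\langle S\rangle+F$ and $V=S-\langle S\rangle-F$ are increasing and centered. For $s>0$, the Jensen and FKG inequalities give
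\[
\langle e^{sU}\rangle\le\langle e^{sU}\rangle\langle e^{sV}\rangle\le\langle e^{2s(S-\langle S\rangle)}\rangle,
\]
and likewise $\langle e^{-sV}\rangle\le\langle e^{-2s(S-\langle S\rangle)}\rangle$. As $F=(U-V)/2$, the Cauchy-Schwarz inequality yields
$\log\langle e^{sF}\rangle\le\frac12\{\Lambda_A(2s)+\Lambda_A(-2s)\}$.
By \eqref{dv} and Kantorovich duality,
\begin{equation}\label{fixedA}
st\,W\big(R(\cdot|A),P_\nu(\cdot|A)\big)\le \KL\big(R(\cdot|A)\|P_\nu(\cdot|A)\big)+\tfrac12\{\Lambda_A(2s)+\Lambda_A(-2s)\}.
\end{equation}

For a given $A$ we have no useful bound on $\Lambda_A$. But averaging the posterior over $P_{\nu,A}$ returns the prior, under which $S$ is a sum of independent uniform variables. Hence \eqref{dv} gives
\[
E_R\Lambda_A(\pm2s)\le\KL(R_A\|P_{\nu,A})+t\log\frac{\sinh s}{s}\le \KL(R_A\|P_{\nu,A})+\frac{ts^2}6.
\]
Averaging \eqref{fixedA} and using the chain rule, we get $st\,E_RW\le\KL(R\|P_\nu)+ts^2/6$. Optimizing over $s$ completes the proof.
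\end{proof}

We next pass from $W$ to rankings. The number of discordant pairs of two permutations is at most $\sum_i|r_i-r'_i|$ [Diaconis and Graham (1977)]. The rank vector $r'$ of $\xi'$ minimizes $\sum_i|\xi'_i-r'_i/t|$ over permutations. Therefore, for every permutation $r$ and $t\ge2$,
\begin{equation}\label{rank}
d(r,r')\le\frac8t\sum_i|\xi_i'-r_i/t|.
\end{equation}
Moreover, if $r$, $r'$ and $A$ are defined jointly and $\hat r$ minimizes $E\{d(\cdot,r')\mid A\}$, then for every method $s$,
\begin{equation}\label{twice}
Ed(\hat r,r)\le Ed(s,r')+Ed(r,r')\le Ed(s,r)+2Ed(r,r').
\end{equation}

For fixed merits we attach a vector $\xi$ to the true ranking. Let $k\le t$, and call the intervals $((j-1)/k,j/k]$ \emph{cells}. Given $(r,A)$, draw the $\xi_i$ independently, each uniform on the cell that contains $r_i/t$. Let $Q$ be the resulting law of $(\xi,A)$. Each $\xi_i$ has density at most $2$. The numbers of coordinates in the $k$ cells are fixed and differ by at most one. Their multinomial coefficient is thus the largest of at most $(t+1)^k$ coefficients with sum $k^t$, and so
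\begin{equation}\label{types}
\KL(Q_\xi\|\mathrm{Lebesgue})\le k\log(t+1).
\end{equation}

Let $R$ be any law of $(\xi',A)$ with $R_A=Q_A$, and let $\nu$ be any distribution. Apply Theorem \ref{transport} to $Q$ and to $R$, and use the triangle inequality for $W$. Since $|\xi_i-r_i/t|\le1/k$, inequality \eqref{rank} gives a coupling, conditional on $A$, for which
\begin{equation}\label{key}
Ed(r,r')\le8\Big[\{\KL(Q\|P_\nu)/t\}^{1/2}+\{\KL(R\|P_\nu)/t\}^{1/2}+1/k\Big].
\end{equation}

\begin{proof}[Proof of Theorem \ref{robust}]
(a) Assume that $h=\KL(\mu\|\nu)$ is finite. Let $\xi_i$ be the distribution function of $\nu$ evaluated at the log-merit of place $i$, and let $R$ be the true law of $(\xi,A)$. Then $r$ is almost surely the rank vector of $\xi$, and $\KL(R\|P_\nu)=th$. Theorem \ref{transport} gives a draw $\xi'$ from $P_\nu(\cdot\mid A)$ with $E\,t^{-1}\sum_i|\xi_i-\xi_i'|\le(2h/3)^{1/2}$.

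The quantity $t^{-1}\sum_i|\xi_i-r_i/t|$ is the Wasserstein distance from the empirical law of $\xi$ to the uniform law on $\{1/t,\ldots,1\}$. Pass through the law of $\xi_1$ and the uniform law on $(0,1)$, using Pinsker's inequality for the middle step. This bounds its mean by $1/(2\sqrt t)+(h/2)^{1/2}+1/(2t)$. Now apply \eqref{rank} and \eqref{twice}.

(b) Take $k=\lceil(t/\log t)^{1/2}\rceil$, and let $q_\nu=q_{\mu_\beta}(j/k)$ on the $j$th cell. The oscillations of $q_{\mu_\beta}$ over the cells sum to at most $2M$. Hence $\|q_\nu-q_{\mu_\beta}\|_1\le2M/k$ and $E|q_\nu(\xi_i)-\beta_{r_i}|\le4M/k$. Define $P_\nu$ with the true $\omega$. The log-probabilities of the outcomes are bounded and Lipschitz on $[-2M,2M]\times\Omega$, so \eqref{types} gives
\[
\KL(Q\|P_\nu)\le k\log(t+1)+Ct/k.
\]
Let $R_A=Q_A$, and let $R(\cdot\mid A)$ be the posterior for $(\hat\mu,\hat\omega)$. For fixed $A$, let $X(\xi)$ be the log-likelihood ratio of $(\hat\mu,\hat\omega)$ to $(\nu,\omega)$. The sum of the two divergences between the posteriors is $E_R(X\mid A)-E_{P_\nu}(X\mid A)$. For every $c$,
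\[
|X(\xi)|\le C\sum_i\big\{|q_{\hat\mu}(\xi_i)-q_\nu(\xi_i)-c|+|\hat\omega-\omega|\big\}.
\]
Under either posterior, $\xi_i$ has density at most $C$, because it enters at most $D$ factors and these are bounded away from zero. Thus $\KL(R\|P_\nu)\le\KL(Q\|P_\nu)+Ct(\eta+1/k)$. The result follows from \eqref{key} and \eqref{twice}.
\end{proof}

\section*{Appendix B}

\begin{proof}[Proof of Lemma \ref{approx}]
Let $x_j=(j-1/2)/k$. Suppose that $f:(0,1)^2\to[0,1]$ is nondecreasing in its first argument and nonincreasing in its second. Its oscillations over the products of cells sum to at most $1$ along each of the $2k-1$ antidiagonals. So $f$ is within $2/k$ in $L^1$ of the step function with values $f(x_j,x_l)$. This applies to every $K\in\mathcal K$. Hence the inclusion of $\mathcal K$, with the pointwise topology, into $L^1$ is continuous. The same is true for $L^2$, as the kernels are bounded. Compactness follows from Tychonoff's theorem.

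For $x\ge y$ let $z(x,y)=\sigma^{-1}(K(x,y))\in[0,\infty]$. The relation $z(x,w)=z(x,y)+z(y,w)$ for $x\ge y\ge w$ is preserved under pointwise limits. Fix $L\ge1$, and let $\nu$ have atoms $v_1=0$ and $v_{j+1}=v_j+\min\{z(x_{j+1},x_j),L\}$. For $x>y$ in cells $j$ and $l$, write $z=z(x,y)$ and $z'=v_j-v_l$. Then
\[
z'\le z+2L,\qquad z'\wedge L=z(x_j,x_l)\wedge L.
\]
We have $\kl(\sigma(z),\sigma(z'))=\int_z^{z'}\{\sigma(w)-\sigma(z)\}\,dw$. This is at most $|z-z'|$. It is also at most $\log(1+e^{-z'})$ if $z'\le z$, and at most $2L\sigma(-z)$ if $z'>z$. In particular it never exceeds $L$. Consider separately the cases in which $z$ and $z'$ are both at least $L/2$, are both less than $L$, or satisfy neither condition. In each,
\[
\kl(\sigma(z),\sigma(z'))\le2Le^{-L/2}+2|z\wedge L-z'\wedge L|.
\]
Apply the first paragraph to $(z\wedge L)/L$, extended by zero for $x<y$. By symmetry, $I(K,K_\nu)\le2Le^{-L/2}+8L/k$. Take $L$ large and then $k$ large.
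\end{proof}

\begin{proof}[Proof of Lemma \ref{ident}]
We recover an operator from its action on a cyclic vector, as in the inverse spectral theory of Hankel operators [Megretskii, Peller and Treil (1995)]. Let $H$ be the closed span of $1,K1,K^21,\ldots$ in $L^2(0,1)$. Put $g=K1$, $T(x,y)=2K(x,y)-1$ and $\tau_y=T(\cdot,y)$.

\emph{Step 1: $\tau_y\in H$ for all $y$ in a set $Z$ of full measure.}
Since $K(x,y)+K(y,x)=1$, we have $K^*f=\int f-Kf$. So $H$ and $H^\perp$ are invariant under both $K$ and $K^*$, and $K^*=-K$ on $H^\perp$. If the compact operator $K$ did not vanish on $H^\perp$, it would have a nonzero purely imaginary eigenvalue, isolated in its spectrum. By continuity of the Riesz projection, every operator close enough to $K$ in norm would have nonreal spectrum.

By Lemma \ref{approx} and Pinsker's inequality, $K$ is a norm limit of operators $K_\nu$ of finite rank. Their spectra are real, because a matrix $(u_j/(u_j+u_l))$ is similar to the symmetric matrix $(\sqrt{u_ju_l}/(u_j+u_l))$. Thus $K$ vanishes on $H^\perp$. Using a countable basis of $H^\perp$, we get $\tau_y=1-2K(y,\cdot)\in H$ for almost every $y$.

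\emph{Step 2: $gH\subset H$.}
The addition formula for $\tanh$ gives the identity
\begin{equation}\label{tanh}
T(y,z)\,\tau_y\tau_z=\tau_y-\tau_z+T(y,z)
\end{equation}
for every $K_\mu$, and hence pointwise for every $K\in\mathcal K$. Call $y$ and $z$ \emph{equivalent} if $T(y,z)=0$. In that case $\tau_y=\tau_z$ by \eqref{tanh}, so this is an equivalence relation. By monotonicity its classes are intervals. Let $N$ be the union of the one-point classes.

We claim that $\tau_y\tau_z\in H$ for all $y,z\in Z$. For inequivalent points this follows from \eqref{tanh}, so it remains to treat $\tau_y^2$. List points $z_1,z_2,\ldots$ of $Z$ of two kinds: one point from each nondegenerate class not containing $y$, and a countable dense subset of $(N\cap Z)\setminus\{y\}$. Put
\[
\phi_j=\begin{cases}T(y,z_j)\,\tau_{z_j}&\text{for the first kind},\\
\{1+T(y,z_j)\,\tau_{z_j}\}/2&\text{for the second kind}.\end{cases}
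\]
Let $\Phi_n=\phi_1\cdots\phi_n$, with $\Phi_0=1$, and let $V_n$ be the span of $1,\tau_{z_1},\ldots,\tau_{z_n}$. By \eqref{tanh},
\[
\tau_{z_n}V_{n-1}\subset V_n,\qquad \tau_yV_n\subset H,\qquad \tau_y\phi_n-\tau_y\in\mathrm{span}\{1,\tau_{z_n}\}.
\]
Hence $\Phi_n\in V_n$, and $\tau_y^2(\Phi_n-\Phi_{n-1})=\tau_y\Phi_{n-1}(\tau_y\phi_n-\tau_y)\in H$. Summing gives $\tau_y^2-\tau_y^2\Phi_n\in H$.

As $|\phi_j|\le1$, it suffices to show that $\tau_y\Phi_n\to0$ almost everywhere, where a finite list is stopped at its end. If $x$ is equivalent to $y$, then $\tau_y(x)=0$. If $x$ lies in another nondegenerate class, then some $\phi_j(x)=0$. Almost every remaining $x$ is a two-sided accumulation point of $N\cap Z$. Infinitely many $z_j$ of the second kind then lie between $x$ and $y$, and each has $0\le\phi_j(x)\le1/2$. This proves the claim.

It follows that $g\cdot Kf=\iint K(\cdot,y)K(\cdot,z)f(z)\,dy\,dz\in H$ for all $f\in L^2$. Also $g\cdot1\in H$, so $gH\subset H$.

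\emph{Step 3.}
Define $H'$ and $g'$ from $K'$. Equality of the moments with $c=0$ shows that $K^a1\mapsto K'^a1$ extends to a unitary map $U:H\to H'$ with $UK=K'U$. Equality for $c=1$, together with Step 2, gives $U(gf)=g'\,Uf$ for $f\in H$. So $U$ maps the pointwise power $g^n$ to $g'^n$, and $\int g^n=\int g'^n$ for all $n$. Both functions are bounded and nondecreasing, hence $g=g'$ almost everywhere. Moreover $\int g^aK(g^b)=\int g^aK'(g^b)$ for all $a,b$.

Let $\mathcal E$ be conditional expectation given $g$. Polynomials in $g$ are dense in its range, so $\mathcal EK\mathcal E=\mathcal EK'\mathcal E$. By monotonicity, $g(x)=g(x')$ forces $K(x,\cdot)=K(x',\cdot)$ almost everywhere. Thus $\mathcal EK=K$ and $\mathcal EK^*=K^*$, which gives $K=\mathcal EK\mathcal E$. The same holds for $K'$, and so $K=K'$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{forks}]
It suffices to take $\alpha=(n,n,1)$ with $n\ge1$, and $D\ge3$. Choose at least $\kappa_t/(D^2+1)$ places that have three or more opponents and disjoint closed neighborhoods. Extend their stars to a spanning tree, and mark all vertices of degree at least three in the tree.

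Put $J=D^{2n}$. Root the tree, and repeatedly cut off a minimal subtree of descendants that contains at least $J$ marked vertices. Each piece has at most $DJ$ of them, so there are at least $\kappa_t/\{DJ(D^2+1)\}-1$ pieces. A piece branches only at marked vertices, and $1+D+\cdots+D^{2n-1}<J$. Hence it contains a path through $2n+1$ marked vertices. The middle one has a third neighbor in the tree, so it is the center of an $\alpha$-fork.

These forks have distinct centers, and two of them meet only if their centers are within distance $2n$. A greedy choice keeps a fraction at least $D^{-2n-1}$ of them with no places in common.
\end{proof}

\section*{Appendix C}

\begin{proof}[Proof of Theorem \ref{main}(a) and (b)]
Take any sequence of merit vectors, with empirical distributions $\mu_t$ of the log-merits. By \eqref{twice} and Lemma \ref{approx}, it suffices to find couplings with $Ed(r,r')\to0$ along each subsequence on which $K_{\mu_t}$ converges in $L^1$ to some $K\in\mathcal K$.

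Let $Q_A$ be the true law of $A$. Define two laws of $(\mu,\xi,A)$ by
\[
P=\Pi(d\mu)P_\mu(d\xi,A),\qquad
\frac{dR}{dP}=\frac{Q_A(A)}{Z(A)}\,e^{-\lambda t\rho(\mu,A)},
\]
where $Z(A)$ is the total mass of \eqref{post}. Under $R$, the data have their true law and $(\mu,\xi)$ is drawn from our posterior.

Fix $0<\delta<1$. Take $k\ge1/\delta$ and $\nu$ as in Lemma \ref{approx}, and form $Q$ with this $k$ as in Appendix A. We show that both divergences in \eqref{key} are eventually at most $3D\delta t$.

\emph{Step 1: the true law.}
Let $x,y$ be independent and uniform. For $i\ne j$, the law of $(r_i,r_j)$ is within $1/t$ in total variation of that of $(\lceil tx\rceil,\lceil ty\rceil)$. The points $x$ and $\lceil tx\rceil/t$ lie in the same cell except with probability at most $k/t$. The kernel $K_\nu$ is constant on products of cells and is bounded away from $0$ and $1$. So $I(\cdot,K_\nu)$ is bounded and $L^1$-continuous, and
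\[
E\,\kl\big(\sigma(\beta_{r_i}-\beta_{r_j}),K_\nu(\xi_i,\xi_j)\big)=I(K_{\mu_t},K_\nu)+o(1)\le\delta+o(1).
\]
Let $\mathcal N=\{\mu:\|q_\mu-q_\nu\|_1\le\delta\}$. The function $\kl(p,\sigma(z))$ is $1$-Lipschitz in $z$, and $\xi_i$ has density at most $2$. Hence replacing $\nu$ by $\mu\in\mathcal N$ adds at most $4\delta$. There are at most $Dt/2$ comparisons. By \eqref{types}, for large $t$,
\begin{equation}\label{trueKL}
\sup_{\mu\in\mathcal N}\KL(Q\|P_\mu)\le3D\delta t.
\end{equation}

The same approximation by independent ranks, applied to one fork and to two disjoint forks, shows that $E\hat m_\alpha\to m_\alpha(K)$ and $\mathrm{Var}(\hat m_\alpha)\le1/N_\alpha+o(1)$. By Lemma \ref{forks}, $\hat m_\alpha\to m_\alpha(K)$ in probability. The functional $m_\alpha$ is $(a+b+c)$-Lipschitz in $L^1$, and $\|K_\mu-K\|_1\le\delta/2+(\delta/2)^{1/2}$ on $\mathcal N$. Therefore
\begin{equation}\label{pen}
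\sup_{\mu\in\mathcal N}E_Q\rho(\mu,A)\le C\sqrt\delta+o(1)
\end{equation}
with an absolute constant $C$.

\emph{Step 2: the posterior of $K_\mu$ concentrates at $K$.}
As in Barron (1987), restrict the integral defining $Z(A)$ to $\mathcal N$ and apply Jensen's inequality. This gives
\begin{align*}
\KL(R\|P)+\lambda tE_R\rho&=E_Q\log\frac{Q_A(A)}{Z(A)}\\
&\le-\log\Pi(\mathcal N)+\sup_{\mu\in\mathcal N}\{\KL(Q\|P_\mu)+\lambda tE_Q\rho(\mu,A)\}.
\end{align*}
The left side does not depend on $\delta$. So \eqref{support}, \eqref{trueKL} and \eqref{pen} imply
\begin{equation}\label{small}
\KL(R\|P)=o(t),\qquad\lambda E_R\rho\to0.
\end{equation}
In case (a), it follows that $m_\alpha(K_\mu)-\hat m_\alpha\to0$ in $R$-probability.

In case (b), $N_\alpha$ is of order $t$. Under $P$, disjoint forks are independent given $\mu$. By Hoeffding's inequality, for each $s>0$ the event $G=\{|m_\alpha(K_\mu)-\hat m_\alpha|>s\}$ has $P$-probability exponentially small in $t$. Since $R(G)\le\{\KL(R\|P)+\log2\}/\log\{1/P(G)\}$, the same conclusion holds.

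In both cases $m_\alpha(K_\mu)\to m_\alpha(K)$ in $R$-probability for every $\alpha$. By Lemmas \ref{approx} and \ref{ident}, the moment map is a continuous injection on a compact subset of $L^1$, so its inverse is continuous. Thus $\|K_\mu-K\|_1\to0$ in $R$-probability, and
\begin{equation}\label{Iconv}
E_RI(K_\mu,K_\nu)\to I(K,K_\nu)\le\delta.
\end{equation}

\emph{Step 3: replacing the random $\mu$ by $\nu$.}
For a comparison $e$, let $Y_e$ be the log-likelihood ratio of $\mu$ to $\nu$ for its outcome, given $\xi$. Since marginalization reduces divergence,
\begin{equation}\label{change}
\KL(R_{\xi,A}\|P_\nu)\le\KL(R\|\Pi\otimes P_\nu)=\KL(R\|P)+E_R\sum_eY_e.
\end{equation}
Under $P_\mu$, the variable $Y_e$ has mean $I(K_\mu,K_\nu)$ and satisfies $Ee^{-Y_e}=1$. It is bounded above by a constant depending only on $\nu$. So $Ee^{|Y_e|}$ is bounded uniformly in $\mu$, and $\log Ee^{s(Y_e-EY_e)}\le C_\nu s^2$ for $0<s\le1/2$.

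By greedy coloring, split the comparisons into at most $2D$ matchings. Within a matching $\mathcal M$, the $Y_e$ are independent under $P_\mu$. By \eqref{dv},
\[
E_R\sum_{e\in\mathcal M}\{Y_e-I(K_\mu,K_\nu)\}\le \KL(R\|P)/s+C_\nu st.
\]
Sum over the matchings, divide by $t$, and let $t\to\infty$ and then $s\to0$. With \eqref{small}, \eqref{Iconv} and \eqref{change}, this gives $\limsup\KL(R_{\xi,A}\|P_\nu)/t\le D\delta/2$.

By \eqref{trueKL} and \eqref{key}, the best coupling satisfies $\limsup Ed(r,r')\le16(3D\delta)^{1/2}+8\delta$. Let $\delta\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(c)]
Pass to a subsequence on which $\kappa_t$ is bounded. Put $p=2^{-13}$ and $\Delta=-3\log p$. Under the prior $\mu_+$, the log-merits are independently $\Delta$ with probability $p$ and $0$ otherwise. Under $\mu_-$, the rare value is $-\Delta$ instead. Break ties in $r$ at random. Then $r$ is uniform given the sorted merits, so the excess of a method over the Bayes risk is at most $\sup_\beta\mathrm{Reg}$. It suffices to show that the two excess risks cannot both vanish.

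\emph{Step 1: the priors cannot be told apart.}
Delete all comparisons at places with three or more opponents. If the design is a cycle, delete one comparison. At most a fixed number $\ell$ of comparisons are deleted, and what remains is a union of at most $\ell+1$ paths. Code their outcomes $A_0$ by $\pm1$.

The expectation of a product of these signs factors over runs of consecutive comparisons. A run of length $n$ contributes $\int T^n1$, where $T$ is the operator with kernel $2K_{\mu_\pm}-1$. This is zero for odd $n$, because $T$ is skew-adjoint. Negating the log-merits multiplies it by $(-1)^n$. Hence $A_0$ has the same law $P_0$ under both priors. Given the merits, each deleted outcome has probability at least $\sigma(-\Delta)$, so
\begin{equation}\label{overlap}
\min\{P_{\mu_+}(A),P_{\mu_-}(A)\}\ge\sigma(-\Delta)^\ell P_0(A_0).
\end{equation}

\emph{Step 2: they call for different rankings.}
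Write $v>w$ or $w<v$ if $v$ beat $w$, and consider two patterns on consecutive places of a remaining path:
\[
v_0<v_1>v_2>v_3<v_4,\qquad
w_0>w_1<w_2>w_3>w_4>w_5>w_6<w_7>w_8.
\]
Let $h_i$ be the posterior probability that place $i$ has the rare value. We claim that under either prior, whatever the other outcomes,
\begin{equation}\label{gap}
h_{v_2}\ge p^2/8,\qquad h_{w_4}\le p^2/16.
\end{equation}
Both patterns are unchanged when all results are reversed and the path is read backward, so we need only treat $\mu_+$.

Condition on all merits except those at $v_1,v_2$. Weight each configuration of these two by its prior probability times the likelihood of their three comparisons. The total weight is at most $1$, and the configuration $(\Delta,\Delta)$ has weight at least $p^2/8$. This proves the first bound.

Now do the same with $w_1,\ldots,w_6$. This block lost both of its outside comparisons, so the zero configuration has weight at least $(1-p)^62^{-7}\ge2^{-8}$. If $w_4$ has the value $\Delta$, then either $w_2$ and $w_3$ have it too, or a place with value $0$ beat one with value $\Delta$. These configurations have total weight at most $p^3+\sigma(-\Delta)\le2p^3$. Hence $h_{w_4}\le2^9p^3=p^2/16$.

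\emph{Step 3.}
The Bayes ranking puts the places with larger $h_i$ higher under $\mu_+$ and lower under $\mu_-$. Each pair ordered otherwise adds $|h_i-h_j|/\binom t2$ to the posterior loss. The paths contain $t/9-O(1)$ disjoint blocks of nine places, and their internal outcomes are independent under $P_0$. So for some $c>0$, with $P_0$-probability tending to one, each pattern occurs at least $ct$ times.

Any ranking orders each pair $(v_2,w_4)$ wrongly for one of the two priors. By \eqref{gap}, on this event its two posterior excess losses sum to at least $c^2p^2/16$. By \eqref{overlap}, the sum of the two excess risks is bounded away from zero.
\end{proof}

\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt\parsep=1pt}
\item Barron, A. R. (1987). Are Bayes rules consistent in information? In \emph{Open Problems in Communication and Computation}, 85--91. Springer.
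\item Bobkov, S. G. and G\"otze, F. (1999). Exponential integrability and transportation cost related to logarithmic Sobolev inequalities. \emph{J. Funct. Anal.} 163, 1--28.
\item Bradley, R. A. and Terry, M. E. (1952). Rank analysis of incomplete block designs I. \emph{Biometrika} 39, 324--345.
\item B\"uhlmann, H. and Huber, P. J. (1963). Pairwise comparison and ranking in tournaments. \emph{Ann. Math. Statist.} 34, 501--510.
\item Cantwell, G. T. and Moore, C. (2022). Belief propagation for permutations, rankings, and partial orders. \emph{Phys. Rev. E} 105; arXiv:2110.00513.
\item Caron, F. and Doucet, A. (2012). Efficient Bayesian inference for generalized Bradley-Terry models. \emph{J. Comput. Graph. Statist.} 21, 174--196.
\item Chen, P., Gao, C. and Zhang, A. Y. (2022). Optimal full ranking from pairwise comparisons. \emph{Ann. Statist.} 50, 1775--1805.
\item Conner, G. R. and Grant, C. P. (2000). An extension of Zermelo's model for ranking by paired comparisons. \emph{European J. Appl. Math.} 11, 225--247.
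\item Diaconis, P. and Graham, R. L. (1977). Spearman's footrule as a measure of disarray. \emph{J. Roy. Statist. Soc. B} 39, 262--268.
\item Diel, R., Le Corff, S. and Lerasle, M. (2020). Learning the distribution of latent variables in paired comparison models with round-robin scheduling. \emph{Bernoulli} 26; arXiv:1707.01365.
\item Ford, L. R., Jr. (1957). Solution of a ranking problem from binary comparisons. \emph{Amer. Math. Monthly} 64, 28--33.
\item Glickman, M. E. (2026). Regularization in paired comparison models via pseudo-games and phantom players. arXiv:2606.03805.
\item Greenshtein, E. and Ritov, Y. (2009). Asymptotic efficiency of simple decisions for the compound decision problem. \emph{IMS Lecture Notes Monogr. Ser.} 57, 266--275.
\item Gu, J. and Koenker, R. (2022). Ranking and selection from pairwise comparisons: empirical Bayes methods for citation analysis. \emph{AEA Papers and Proceedings} 112, 624--629.
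\item Han, R., Luo, Y. and Xu, Y. (2026). Bradley-Terry model under general comparison graphs. arXiv:2610.06237.
\item Huber, P. J. (1963). Pairwise comparison and ranking: optimum properties of the row sum procedure. \emph{Ann. Math. Statist.} 34, 511--520.
\item Karlin, S. and Rinott, Y. (1980). Classes of orderings of measures and related correlation inequalities I. \emph{J. Multivariate Anal.} 10, 467--498.
\item Le Corff, S., Lerasle, M. and Vernet, E. (2018). A Bayesian nonparametric approach for generalized Bradley-Terry models in random environment. arXiv:1808.08104.
\item Mease, D. (2003). A penalized maximum likelihood approach for the ranking of college football teams independent of victory margins. \emph{Amer. Statist.} 57, 241--248.
\item Megretskii, A. V., Peller, V. V. and Treil, S. R. (1995). The inverse spectral problem for self-adjoint Hankel operators. \emph{Acta Math.} 174, 241--309.
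\item Newman, C. M. (1980). Normal fluctuations and the FKG inequalities. \emph{Comm. Math. Phys.} 74, 119--128.
\item Robbins, H. (1951). Asymptotically subminimax solutions of compound statistical decision problems. \emph{Proc. Second Berkeley Symp. Math. Statist. Probab.}, 131--148.
\item Simons, G. and Yao, Y.-C. (1999). Asymptotics when the number of parameters tends to infinity in the Bradley-Terry model for paired comparisons. \emph{Ann. Statist.} 27, 1041--1060.
\item Yan, T. (2014). Ranking in the generalized Bradley-Terry models when the strong connection condition fails. arXiv preprint, November 2014.
\item Yang, Y. and Ma, C. (2026). Graph-monotone entrywise guarantees for MLE and Rank Centrality on general comparison graphs. arXiv:2610.09030.
\end{list}

\end{document}
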